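# DATA SPLITTING CAN BE INCONSISTENT IN POLYNOMIAL REGRESSION

Claude

*Autonomous unpublished manuscript*

> The degree of an untruncated least squares polynomial is chosen by data splitting, with $m$ training and $n$ validation observations. The covariate is standard exponential, the errors are Gaussian and the regression function belongs to an explicit family of bounded functions that contains $1/(1+\sqrt x)$. The best degree gives a consistent estimate. Yet for every fixed splitting proportion, the squared $L_2$ error of the selected estimate grows in probability like $\exp\{(\log m)^{1/4+o(1)}\}$. When $n/m=\exp\{(\log m)^\beta\}$, the error diverges for $0\le\beta<1/3$, and the selection is asymptotically optimal for $\beta>1/3$.

*AMS 2020 subject classifications.* Primary 62G08; secondary 62G20, 42C05.

*Key words and phrases.* Cross-validation, data splitting, Laguerre polynomials, least squares, lower bounds, model selection.

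## 1. Introduction

Let $Y=\eta(X)+\varepsilon$, where $X$ has distribution $P$ and the error $\varepsilon$ is independent of $X$. Write $\|\cdot\|$ for the $L_2(P)$ norm. Suppose that estimates $\widehat g_0,\dots,\widehat g_K$ of $\eta$ are computed from $m$ observations. Data splitting selects the estimate $\widehat g$ with the smallest mean squared residual on $n$ further observations, possibly after adding a penalty $\lambda_k/n$.

Wegkamp (2003) proves that, for all $a,R>0$,

$$
\mathbb E\,\|\widehat g-\eta\|^2\mathbf 1\{\widehat R\le R\}\le(1+a)\min_k\Big(\mathbb E\|\widehat g_k-\eta\|^2+\frac{\lambda_k}n\Big)+\frac Cn, \tag{1.1}
$$

where $\widehat R^2=\max_k\int(\widehat g_k-\eta)^4dP\big/\int(\widehat g_k-\eta)^2dP$. The constant $C$ depends on $a$, $R$, the penalties and the moments of $\varepsilon$. The indicator is superfluous if $\|\widehat g_k-\eta\|_\infty\le R$ for all $k$, and his applications to least squares assume uniformly bounded models. Ordinary least squares over a linear space obeys no such bound. We ask what remains of (1.1) in that case.

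Later guarantees also restrict the candidates. Those of van der Vaart, Dudoit and van der Laan (2006) and Lecué and Mitchell (2012) require tail or moment conditions on the losses. Maillard, Arlot and Lerasle (2021), who point out that truncating estimates does not reflect practice, treat untruncated kernel methods with a Lipschitz loss. Maillard (2022) treats sparse linear regression with the Huber loss under a norm inequality. For squared loss, Mendelson (2017) and Mourtada, Vaškevičius and Zhivotovskiy (2021) handle unbounded candidates with different procedures, based on norm equivalence and on truncation, respectively.

It is known that a single least squares fit can behave badly. Lecué and Mendelson (2016) show this with designs tailored to the sample size. For polynomials, Cohen, Davenport and Leviatan (2013) relate stability to the Christoffel function, and Tang and Zhou (2014) discuss the instability on unbounded domains. These results leave open whether validation removes the unstable fits, which is its purpose. Schuurmans and Southey (2002) and Chapelle, Vapnik and Bengio (2002) study severe overfitting by model selection rules in small-sample simulations.

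Of course, validation can be defeated by building into the models spikes that no observation will hit. We show that it also fails for the most familiar models, the polynomials of degree at most $k$. Our example is one fixed distribution, with an exponential covariate, Gaussian errors and a bounded, monotone regression function, which can have any prescribed finite number of bounded derivatives. We know of no earlier inconsistency theorem for data splitting in polynomial regression.

In this example we determine the extent of the failure. First, with a fixed splitting proportion the loss is $\exp\{(\log m)^{1/4+o(1)}\}$ with probability tending to one, although the smallest loss among the candidates tends to zero. Second, Shao's (1993) prescription that $n/m\to\infty$ is not enough here, and the transition to optimality takes place at $n/m=\exp\{(\log m)^{1/3+o(1)}\}$. Third, with a fixed proportion the penalties $\lambda_k=e^{\kappa k}$ restore consistency exactly when $\kappa\ge4$, so the choice $\lambda_k=k$ of Wegkamp (2003) is far too small. These statements are asymptotic, and we do not claim them for other designs.

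Section 2 contains the example, the two main theorems and their proofs. Section 3 treats penalties, $V$-fold cross-validation and averaging over splits.

## 2. Main result

We observe independent copies of $(X,Y)$, where

$$
Y=\eta(X)+\varepsilon,\qquad dP(x)=e^{-x}dx\ \text{ on }(0,\infty),\qquad\varepsilon\sim\mathcal N(0,\sigma^2),
$$

with $\sigma>0$ and $\varepsilon$ independent of $X$. For a fixed $\gamma>0$, the regression function is

$$
\eta(x)=\int_0^\infty\frac{\nu(u)}{x+u}\,du,\qquad\nu(u)=\frac{u^\gamma}{\pi(1+u)^{\gamma+1/2}}. \tag{2.1}
$$

It is positive, decreasing and bounded, and its derivatives of order less than $\gamma$ are bounded. For $\gamma=1/2$ it equals $1/(1+\sqrt x)$.

Let $\mathcal G_k$ be the polynomials of degree at most $k$, and let $\widehat g_k$ be the least squares fit in $\mathcal G_k$ to the $m$ training observations. It is almost surely unique for $k<m$. The validation observations are indexed by $\mathcal J_n$, and $\widehat g=\widehat g_{\widehat k}$, where

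$$
\widehat k\in\operatorname*{arg\,min}_{0\le k\le K}\ \frac1n\sum_{j\in\mathcal J_n}\{Y_j-\widehat g_k(X_j)\}^2+\frac{\lambda_k}n .
$$

Limits are taken as $m\to\infty$. Throughout the paper we assume

$$
\liminf n/m>0,\qquad\log m\le K\le m-1. \tag{2.2}
$$

Except in Theorem 3.1, we also assume that for some constants $\lambda<\infty$ and $0\le\kappa<4$,

$$
0\le\lambda_k\le\lambda e^{\kappa k}\qquad\text{for all }k. \tag{2.3}
$$

This includes $\lambda_k=0$ and all penalties of polynomial growth. Put

$$
\ell=\log m,\qquad d=\log(e+n/m),\qquad\tau=1+2\gamma .
$$

**THEOREM 2.1.** *In the model above, under (2.2) and (2.3),*

$$
\min_{k\le K}\|\widehat g_k-\eta\|^2=O_P(\ell^{-\tau}). \tag{2.4}
$$

*Suppose in addition that $d=\ell^{\beta+o(1)}$ with $0\le\beta<1/3$, and let $\alpha=(1-3\beta)/4$. Then for every $\delta>0$,*

$$
\mathbb P\big\{\exp(\ell^{\alpha-\delta})\le\|\widehat g-\eta\|^2\le\exp(\ell^{\alpha+\delta})\big\}\to1 .
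$$

A fixed splitting proportion corresponds to $\beta=0$ and $\alpha=1/4$. Since $\mathbb E\|\widehat g_0-\eta\|^2$ is bounded, the indicator cannot be removed from (1.1), even if the leading constant and the whole remainder are replaced by arbitrary powers of $\log m$. By contrast, if the same candidates are truncated to $[0,\eta(0)]$ before validation and $\lambda_k=k$, then (1.1) gives consistency.

A sufficiently large validation sample makes truncation unnecessary.

**THEOREM 2.2.** *In the same model, under (2.2) and (2.3), suppose that $d\ge\ell^\beta$ for some $\beta>1/3$. Then*

$$
\frac{\|\widehat g-\eta\|^2}{\min_{k\le K}\|\widehat g_k-\eta\|^2}\to1\qquad\text{in probability.}
$$

Its proof closes this section.

The exponents have an informal explanation. Under the weight $e^{-x}$, polynomials of degree $k$ live on $[0,4k]$, whereas the training covariates end near $\ell$. If $4k=\ell+\Delta$, the weighted squared error at $\ell+t$ is amplified by roughly $\exp(\Delta\sqrt{t/\ell})$, for $t$ up to the order of $\Delta$. The validation sample reaches only $t\approx d$. It therefore keeps rewarding the decrease in bias until $\Delta\approx\sqrt{\ell/d}$. The true loss also includes $t\approx\Delta$, where the exponent is $\ell^{1/4}d^{-3/4}$. The two ranges of $t$ meet at $d\approx\ell^{1/3}$.

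We need some notation. Let $P_{\rm tr}$ and $P_{\rm val}$ be the empirical measures of the two sets of covariates, with norms $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_{\rm val}$. For $0<y\le\infty$, set

$$
\|f\|_y^2=\int_0^yf^2dP,\qquad b_k(y)=\min_{g\in\mathcal G_k}\|\eta-g\|_y^2,\qquad b_k=b_k(\infty),
$$

and let $r_{k,y}$ be the residual $\eta-g$ at the minimum. Write

$$
\widehat r_k=\eta-\widehat g_k=\widetilde r_k-\xi_k .
$$

Here $\widetilde r_k$ is the residual of the $L_2(P_{\rm tr})$ projection of $\eta$ on $\mathcal G_k$, and $\xi_k$ is the least squares fit to the training errors. The index $\widehat k$ minimizes

$$
\Gamma(k)=\|\widehat r_k\|_{\rm val}^2+\frac2n\sum_{j\in\mathcal J_n}\varepsilon_j\widehat r_k(X_j)+\frac{\lambda_k}n .
$$

The positive constants $c,C$ do not depend on $m$ or $k$ and may change between occurrences. Inequalities involving $m$ are asserted for large $m$. "With high probability" means with probability tending to one.

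**PROOF OF THEOREM 2.1.** We use the lemmas and propositions proved below. Lemma 2.6 provides a point $B=\ell-O(\log\ell)$ such that both samples approximate $P$ well on $[0,B]$.

For (2.4), take $k=\lfloor\ell/8\rfloor$. The polynomial $p=r_{k,\infty}-\widehat r_k$ is the least squares fit to $r_{k,\infty}(X_i)+\varepsilon_i$. Since $4k+4\le B$, Lemmas 2.4(b) and 2.6(b) give, with high probability,

$$
\|p\|^2\le2\|p\|_B^2\le3\|p\|_{\rm tr}^2\le6\|r_{k,\infty}\|_{\rm tr}^2+6\|\xi_k\|_{\rm tr}^2 .
$$

The right side has mean $6b_k+6\sigma^2(k+1)/m$. Now (2.4) follows from Lemma 2.5.

For the lower bound, Proposition 2.7 gives $\widehat k\ge(\ell+\Delta)/4$ with high probability, where $\Delta=\ell^{(1-\beta)/2+o(1)}$. Proposition 2.8 with $t=\Delta/4$ shows that, with high probability, all these degrees have loss at least

$$
\exp\{\Delta^{3/2}/(20\sqrt\ell)\}=\exp(\ell^{\alpha+o(1)}).
$$

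For the upper bound, $\Gamma(\widehat k)\le\Gamma(0)=O_P(1)$ and Lemma 2.6(c) imply $\|\widehat r_{\widehat k}\|_{\rm val}=O_P(1)$. Apply Proposition 2.8 with $t=d$ and with $\Delta'=(\log\ell)^3\sqrt{\ell/d}$ in place of $\Delta$. The condition $t\le\Delta'/4$ holds because $\beta<1/3$. It follows that $\widehat k<(\ell+\Delta')/4$ with high probability. Then $\|\widehat g\|_B=O_P(1)$ by Lemma 2.6(b), and Lemma 2.4(b) yields

$$
\|\widehat g\|^2\le\big[1+\exp\{(2\Delta')^{3/2}/\sqrt B\}\big]\|\widehat g\|_B^2=O_P(1)\exp(\ell^{\alpha+o(1)}).\qquad\square
$$

The form (2.1) was chosen because it rules out cancellation in the residuals. The factorization in the next lemma is the classical interpolation formula for Stieltjes transforms.

**LEMMA 2.3.** *Let $Q$ be a finite measure on $(0,\infty)$ with finite moments and at least $k+2$ support points. Let $r=\eta-g$, where $g$ is the $L_2(Q)$ projection of $\eta$ on $\mathcal G_k$. There are distinct points $x_0,\dots,x_k$ in the convex hull of the support such that*

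$$
r=\omega w,\qquad\omega(x)=\prod_{i=0}^k\Big(1-\frac x{x_i}\Big),\qquad w(x)=\int_0^\infty\frac{\nu(u)\,du}{\omega(-u)(x+u)}>0. \tag{2.5}
$$

*Moreover, for $0<y\le\infty$,*

$$
y\,r_{k,y}(y)^2e^{-y}+\int_0^yx\,r_{k,y}^2\,dP\le\tau b_k(y), \tag{2.6}
$$

*where the first term is zero if $y=\infty$.*

**PROOF.** Since $\eta^{(k+1)}$ never vanishes, $r$ has at most $k+1$ positive zeros. Suppose that it changed sign at most $k$ times in the hull of the support. Let $q\in\mathcal G_k$ have exactly those sign changes as its zeros. Then $rq$ has constant sign on the hull and does not vanish on the whole support, contradicting $\int rq\,dQ=0$. Hence $g$ interpolates $\eta$ at $k+1$ points $x_i$ of the hull.

For $u>0$,

$$
\frac1{x+u}-\frac{\omega(x)}{\omega(-u)(x+u)}\in\mathcal G_k, \tag{2.7}
$$

so this polynomial is the interpolant of $1/(x+u)$ at the $x_i$. Integration against $\nu$ gives (2.5).

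By (2.7) and orthogonality,

$$
\Phi(u):=\int\frac{r(x)}{x+u}\,dQ(x)=\int\frac{\omega(x)^2w(x)}{\omega(-u)(x+u)}\,dQ(x)>0 .
$$

Differentiating $\eta(x)=\int_0^\infty\nu(xv)(1+v)^{-1}dv$ gives $x\eta'(x)=\int_0^\infty u\nu'(u)(x+u)^{-1}du$. Also $-\nu/2\le u\nu'\le\gamma\nu$. As $xg'\in\mathcal G_k$, we get

$$
\int xrr'\,dQ=\int_0^\infty u\nu'\Phi\,du\le\gamma\int_0^\infty\nu\Phi\,du=\gamma\int r\eta\,dQ=\gamma\int r^2dQ .
$$

Let $Q$ be the restriction of $P$ to $(0,y)$. Integration by parts gives

$$
2\int_0^yxrr'\,dP=y\,r(y)^2e^{-y}+\int_0^y(x-1)r^2dP,
$$

and (2.6) follows. $\square$

The next lemma is an $L_2$ bound of the type introduced by Mhaskar and Saff (1985). We derive it from the Fejér–Riesz inequality [Duren (1970), Theorem 3.13]: if $F$ is analytic on the closed unit disc, then $\int_{-1}^1|F(\rho)|\,d\rho\le\frac12\int_0^{2\pi}|F(e^{i\phi})|\,d\phi$.

**LEMMA 2.4.** *Let $g\in\mathcal G_k$, $0<y,t<\infty$ and $E=\max(4k+4-y,0)$. Then:*

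(a) $\int_y^{y+t}g^2dP\le\exp(E\sqrt{t/y})\,\|g\|_y^2$;

(b) $\int_y^\infty g^2dP\le\exp(E^{3/2}/\sqrt y)\,\|g\|_y^2$;

(c) $\int_{y+t}^\infty g^2dP\le\exp\{-t^{3/2}/(3\sqrt y)\}\,\|g\|_y^2$, *provided $E=0$ and $t\le y$.*

**PROOF.** Put $x(\rho)=y(1+\rho)^2/(4\rho)$. The function

$$
F(\rho)=\rho^{2k}g(x(\rho))^2\,e^{-y(1+\rho)/2}(1-\rho^2)
$$

is entire. For $\rho=e^{i\phi}$ we have $x=y(1+\cos\phi)/2$ and $|F|=2g(x)^2e^{-x}|\sin\phi|$. Thus $\frac12\int_0^{2\pi}|F|\,d\phi=(4/y)\|g\|_y^2$.

For $\rho=e^{-2\theta}$ with $\theta>0$, we have

$$
x=y\cosh^2\theta,\qquad|dx|=\frac{y(1-\rho^2)}{4\rho^2}|d\rho|,\qquad\frac{y(1+\rho)}2=x-\frac y2\sinh2\theta .
$$

Since $\frac12\sinh2\theta\ge\theta+\frac23\theta^3$, the Fejér–Riesz inequality yields

$$
\int_y^\infty g(x)^2\exp\{-E\theta(x)+\tfrac23y\,\theta(x)^3\}\,dP(x)\le\|g\|_y^2 .
$$

For (a), use $\theta\le\sinh\theta=\sqrt{(x-y)/y}$. For (b), maximize $E\theta-\frac23y\theta^3$ over $\theta\ge0$. For (c), use $\operatorname{arsinh}v\ge0.88v$ on $[0,1]$. $\square$

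The Laguerre polynomials $L_j$ form an orthonormal basis of $L_2(P)$, and $\int e^{-vx}L_j\,dP=v^j(1+v)^{-j-1}$ for $v>0$. We also need

$$
L_j(x)^2\le e^x\quad(x\ge0),\qquad L_j(4j+2)^2\ge c\,j^{-2/3}e^{4j+2}\quad(j\text{ large}). \tag{2.8}
$$

See Szegő (1975), (7.21.3) and Theorem 8.22.8(c). The second bound is the Airy approximation at the turning point.

**LEMMA 2.5.** *We have $b_k\asymp(k+1)^{-\tau}$ and $b_k-b_{k+1}\asymp(k+1)^{-\tau-1}$. For all $k$ and $2\tau<y<\infty$,*

$$
b_k\ge b_k(y)\ge\Big(\frac y{\max(y,4k+4)}\Big)^\tau\Big(1-\frac{2\tau}y\Big)b_k. \tag{2.9}
$$

**PROOF.** Write $\eta(x)=\int_0^\infty e^{-vx}h(v)\,dv$, where $h$ is the Laplace transform of $\nu$. Then $h$ is positive and integrable, and $h(v)\asymp v^{-1-\gamma}$ for $v\ge1$. The Laguerre coefficients of $\eta$ are

$$
a_j=\int_0^\infty h(v)\,v^j(1+v)^{-j-1}dv .
$$

The range $v\le1$ contributes $O(2^{-j})$. For $v\ge1$ we have $e^{-j/v}\le\{v/(1+v)\}^j\le e^{-j/(2v)}$. Hence $a_j\asymp(j+1)^{-1-\gamma}$, and the first two claims follow from $b_k=\sum_{j>k}a_j^2$.

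Suppose that $y\ge4k+4$, and let $p=r_{k,\infty}-r_{k,y}\in\mathcal G_k$. By (2.6), $\int_y^\infty r_{k,\infty}^2dP\le\tau b_k/y$. Orthogonality and Lemma 2.4(b) give

$$
\|p\|_y^2=\int_0^yr_{k,\infty}\,p\,dP=-\int_y^\infty r_{k,\infty}\,p\,dP\le(\tau b_k/y)^{1/2}\|p\|_y .
$$

Therefore $b_k(y)=\|r_{k,\infty}\|_y^2-\|p\|_y^2\ge(1-2\tau/y)b_k$.

Finally, the coefficients of the minimizer are continuously differentiable in $y>0$, so $b_k'(y)=r_{k,y}(y)^2e^{-y}$. By (2.6), $y^{-\tau}b_k(y)$ is nonincreasing. This gives (2.9) for $y<4k+4$ as well. $\square$

Let $\mathcal H$ be the linear span of $\eta$ and $\mathcal G_{\lfloor\ell^2\rfloor}$. The following lemma does not use (2.3).

**LEMMA 2.6.** *There is $C_1=C_1(\gamma)$ such that the following hold with $B=\ell-(C_1+9)\log\ell$.*

(a) *For $k\le\ell^2$, $b_k(B)\ge\ell^{-C_1}$. For $f\in\mathcal H$ and $0\le x\le B$, $f(x)^2\le\ell^{C_1}e^x\|f\|_B^2$.*

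(b) *With high probability, for $Q\in\{P_{\rm tr},P_{\rm val}\}$ and all $f\in\mathcal H$,*

$$
\Big|\int_0^Bf^2dQ-\|f\|_B^2\Big|\le\ell^{-2}\|f\|_B^2 .
$$

(c) *With high probability, for all $k<m$,*

$$
\big|\Gamma(k)-\|\widehat r_k\|_{\rm val}^2-\lambda_k/n\big|\le\ell^{-2}\|\widehat r_k\|_{\rm val}^2+4\sigma^2\ell^3/n .
$$

**PROOF.** We prove (a) uniformly over $B\in[\ell/2,\ell]$, so that the definition of $B$ is not circular. The first claim follows from Lemma 2.5.

On $[0,B]$, the Taylor polynomial of $e^{-x/2}$ of degree $\lceil5B\rceil$ is within a factor 2 of $e^{-x/2}$. Expansion in Legendre polynomials shows that $\sup_{[0,B]}p^2\le(j+1)^2B^{-1}\int_0^Bp^2dx$ for $p\in\mathcal G_j$. Applying this to the product of the Taylor polynomial and $g\in\mathcal G_{\lfloor\ell^2\rfloor}$, we get $g(x)^2\le\ell^4e^x\|g\|_B^2$ on $[0,B]$. If $f=a\eta-g$, the first claim gives $|a|\le\ell^C\|f\|_B$, and so $\|g\|_B\le\ell^C\|f\|_B$. As $\eta$ is bounded, (a) follows.

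For (b), choose a $\|\cdot\|_B$-orthonormal basis of $\mathcal H$. By (a), the expected squared Frobenius distance between its empirical Gram matrix on $[0,B]$ and the identity is at most

$$
(\ell^2+2)^2\ell^{C_1}e^B/\min(m,n)=O(\ell^{-5}).
$$

Markov's inequality proves (b).

For (c), condition on everything except the validation errors. The middle term of $\Gamma(k)$ is centered normal with variance $4\sigma^2\|\widehat r_k\|_{\rm val}^2/n$. With probability at least $1-2/m$, its absolute value is at most $4\sigma\sqrt{\ell/n}\,\|\widehat r_k\|_{\rm val}$ for all $k<m$. Now use $2ab\le a^2+b^2$. $\square$

We next show that validation prefers a degree beyond $\ell/4$. The gain in bias is only a fraction of order $\Delta/\ell$ of the total. It is nevertheless decisive, because by (2.6) the region near the largest observations carries a fraction of order at most $1/\ell$.

**PROPOSITION 2.7.** *Suppose that $d=\ell^{\beta+o(1)}$ with $0\le\beta<1/3$. Put*

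$$
A=\log(m+n)+\log\ell,\qquad\Delta=\sqrt{\ell/(A-B)}=\ell^{(1-\beta)/2+o(1)}.
$$

*There is a nonrandom even integer $k_1\le K$ such that, with high probability, $\Gamma(k_1)<\Gamma(k)$ for all $k\le(\ell+\Delta)/4$.*

**PROOF.** Let $k_0=\lfloor(\ell+\Delta)/4\rfloor$, so that $4k_0+4\le B+2\Delta$. For $k\le k_0$ we have $\|\widehat r_k\|_B^2\ge b_{k_0}(B)$. By Lemma 2.6 and (2.9), there is a constant $C_2>0$ such that, with high probability,

$$
\min_{k\le k_0}\Gamma(k)\ge(1-C_2\Delta/\ell)\,b_{k_0}. \tag{2.10}
$$

Set $k_1=2\lfloor(\ell+M\Delta)/8\rfloor$. By Lemma 2.5, we can fix $M$ so large that

$$
b_{k_1}\le(1-2C_2\Delta/\ell)\,b_{k_0}. \tag{2.11}
$$

Since $\Delta\to\infty$, (2.10) and (2.11) reduce the proposition to

$$
\Gamma(k_1)\le b_{k_1}\{1+O_P(1/\ell)\}. \tag{2.12}
$$

From now on write $k=k_1$ and $r=r_{k,B}$. Lemma 2.4(a) and the definition of $\Delta$ give

$$
\int_B^Ag^2dP\le C\|g\|_B^2\qquad\text{for all }g\in\mathcal G_{k+1}. \tag{2.13}
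$$

Apply this to $xp(x)$, where $p=r-r_{k,\infty}\in\mathcal G_k$. Using (2.6) at $y=B$ and $y=\infty$, we find

$$
\int_B^Ap^2dP\le\frac C{B^2}\int_0^Bx^2p^2dP\le\frac CB\int_0^Bxp^2dP\le\frac{Cb_k}\ell .
$$

Also $\int_B^\infty r_{k,\infty}^2dP\le\tau b_k/B$. Hence

$$
\int_B^Ar^2dP\le Cb_k/\ell. \tag{2.14}
$$

With probability at least $1-1/\ell$, no covariate exceeds $A$. Use Lemma 2.6(b) on $[0,B]$, and Markov's inequality with (2.14) on $(B,A]$. This gives $\|r\|_{\rm tr}^2\le b_k(B)+O_P(b_k/\ell)$. Furthermore,

$$
\|\widehat r_k\|_{\rm tr}^2=\|\widetilde r_k\|_{\rm tr}^2+\|\xi_k\|_{\rm tr}^2\le\|r\|_{\rm tr}^2+O_P(\ell/m).
$$

Another application of Lemma 2.6(b), together with Pythagoras' theorem, yields

$$
\|\widehat r_k-r\|_B^2=\|\widehat r_k\|_B^2-b_k(B)=O_P(b_k/\ell).
$$

Since $\widehat r_k-r\in\mathcal G_k$, (2.13) and (2.14) imply $\int_B^A\widehat r_k^{\,2}dP=O_P(b_k/\ell)$.

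Now split the validation norm at $B$ in the same way, applying Markov's inequality conditionally on the training data. We obtain $\|\widehat r_k\|_{\rm val}^2\le b_k(B)+O_P(b_k/\ell)$. As $k\sim\ell/4$, condition (2.3) makes $(\lambda_k+\ell^3)/n$ smaller than every power of $1/\ell$. Lemma 2.6(c) now proves (2.12). $\square$

It remains to show that all higher degrees are bad simultaneously. The main point is that, by (2.5), the residual is an orthogonal polynomial times a slowly changing factor. Away from its zeros, it must therefore grow almost as fast as any polynomial in $\mathcal G_k$ of the same size on the training points.

**PROPOSITION 2.8.** *Let $\Delta$ and $t$ be nonrandom, with $1\le t\le\Delta/4$ and $\Delta\le\ell$. Put $H=\Delta\sqrt{t/\ell}$ and suppose that $H/(\log\ell)^2\to\infty$. With high probability,*

$$
\|\widehat r_k\|^2\ge e^{H/10}\qquad\text{for all }(\ell+\Delta)/4\le k<m .
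$$

*If also $t\le d$, the same holds for $\|\widehat r_k\|_{\rm val}^2$.*

**PROOF.** The assumptions imply $\Delta\ge\ell^{1/3}$. Put $y=\ell-\log\log\ell$ and $I=[y+t,y+t+1]\subset[0,2\ell]$. Let $U$ be the monic polynomial whose zeros are the training covariates larger than $y$. Their expected number is $\log\ell$. With high probability, all training covariates are at most $2\ell$, and

$$
\deg U\le2\log\ell,\qquad\int_0^ye^xdP_{\rm tr}\le\ell^2. \tag{2.15}
$$

Let $G$ be the set of points of $I$ at distance at least $\ell^{-5}$ from the zeros of $U$ and of every $\widetilde r_k$ with $k\le\ell^2$. There are $O(\ell^4)$ such zeros, so $G$ has Lebesgue measure at least $1/2$. It depends only on the training covariates.

Let $Q$ denote $P$, or $P_{\rm val}$ if $t\le d$. In the latter case $nP(G)\ge c\log\ell$, so $P_{\rm val}(G)\ge P(G)/2$ with high probability by Chebyshev's inequality. In both cases, therefore,

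$$
\int_Ge^z\,dQ(z)\ge c. \tag{2.16}
$$

Let $T_i$ be the Chebyshev polynomial of degree $i$, and put $W_i(x)=U(x)T_i(2x/y-1)$. If $z=y\cosh^2\theta\in I$, then $T_i(2z/y-1)=\cosh2i\theta$ and $\theta\ge\frac12\sqrt{t/\ell}$. Hence

$$
\sup_{[0,y]}|W_i|\le e^{C(\log\ell)^2},\qquad\inf_G|W_i|\ge e^{i\sqrt{t/\ell}-C(\log\ell)^2}. \tag{2.17}
$$

Moreover, $W_i$ vanishes at all training covariates larger than $y$.

*Step 1: the noiseless residual for $(\ell+\Delta)/4\le k\le\ell^2$.* Factor $\widetilde r_k=\omega w$ as in (2.5). Then $\omega$ is orthogonal to $\mathcal G_k$ for the measure $w\,dP_{\rm tr}$, whose norm we denote by $\|\cdot\|_*$. Consequently the polynomials $\omega_i(x)=\omega(x)/(x-x_i)$ form an orthogonal basis of $\mathcal G_k$ for this measure. They satisfy $\|\omega_i\|_*\ge\|\omega\|_*/(2\ell)$. By the Cauchy–Schwarz inequality, for $q\in\mathcal G_k$ and $z\in G$,

$$
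q(z)^2\le\|q\|_*^2\sum_{i=0}^k\frac{\omega_i(z)^2}{\|\omega_i\|_*^2}\le\ell^C\,\|q\|_*^2\,\frac{\omega(z)^2}{\|\omega\|_*^2}.
$$

The function $w$ is decreasing and $xw(x)$ is increasing. Thus $w(x)/w(z)\le2\ell/x$ for $x,z\in(0,2\ell]$. Since $\|\omega\|_*^2=\int\widetilde r_k^{\,2}w^{-1}dP_{\rm tr}$, we obtain, for $q\ne0$,

$$
\widetilde r_k(z)^2\ge\ell^{-C}q(z)^2\,\frac{\int x\,\widetilde r_k^{\,2}\,dP_{\rm tr}}{\int x^{-1}q^2\,dP_{\rm tr}}. \tag{2.18}
$$

To bound the numerator, let $x_*=\ell^{-C_1}/20$. With high probability $P_{\rm tr}[0,x_*]\le2x_*$, and then Lemma 2.6(a) gives $\int_0^{x_*}\widetilde r_k^{\,2}dP_{\rm tr}\le\|\widetilde r_k\|_B^2/5$. By Lemma 2.6(b), simultaneously for $k\le\ell^2$,

$$
\int x\,\widetilde r_k^{\,2}\,dP_{\rm tr}\ge\tfrac12x_*b_k(B)\ge\ell^{-C}.
$$

Now set $j=\lceil\ell/4+\Delta/16\rceil$ and $i=\lceil\Delta/8\rceil$. For $z\in G$, put $s=4j+2-z\ge0$ and take

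$$
q(x)=x\,e^{-s/2}L_j(x+s)\,W_i(x).
$$

Its degree is at most $\ell/4+3\Delta/16+2\log\ell+3\le k$. By (2.8), (2.15) and (2.17),

$$
\int x^{-1}q^2dP_{\rm tr}\le e^{C(\log\ell)^2},\qquad q(z)^2\ge e^{z+H/4-C(\log\ell)^2}.
$$

Insert these bounds in (2.18) and integrate using (2.16). With high probability,

$$
\int_I\widetilde r_k^{\,2}\,dQ\ge e^{H/5}\qquad\text{for all }(\ell+\Delta)/4\le k\le\ell^2. \tag{2.19}
$$

*Step 2: adding the noise.* A normal density is less than $1/2$ at distance $1/2$ or more from its mean. So if $Z$ is normal with mean 1 and arbitrary variance,

$$
\mathbb P\{|Z|\le\zeta\}\le\zeta\qquad\text{for }0<\zeta\le1/2. \tag{2.20}
$$

Given all covariates, $Z_k=\int\widehat r_k\widetilde r_k\,dQ\big/\int\widetilde r_k^{\,2}dQ$ is such a variable. Also $\int\widehat r_k^{\,2}dQ\ge Z_k^2\int\widetilde r_k^{\,2}dQ$. Taking $\zeta=\ell^{-3}$ and using a union bound, we obtain the assertion for $k\le\ell^2$.

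*Step 3: the degrees $\ell^2<k<m$.* Here the noise alone suffices. Let $q=W_{\lceil\ell^2/2\rceil}\in\mathcal G_k$. By (2.16) and (2.17),

$$
\|q\|_{L_2(Q)}\ge\exp(\ell^{3/2}/3)\,\|q\|_{\rm tr}.
$$

Given the covariates, the coordinates of $\xi_k$ in any $P_{\rm tr}$-orthonormal basis of $\mathcal G_k$ are independent $\mathcal N(0,\sigma^2/m)$ variables. Choose a basis containing $q/\|q\|_{\rm tr}$. It follows that $\int\widehat r_kq\,dQ/\|q\|_{L_2(Q)}$ is normal with standard deviation at least $\sigma m^{-1/2}\exp(\ell^{3/2}/3)$.

The conditional probability that $\|\widehat r_k\|_{L_2(Q)}\le e^H$ is therefore at most $\sigma^{-1}\sqrt m\exp(H-\ell^{3/2}/3)$. This is $o(1/m)$ because $H\le\ell$, and a union bound completes the proof. $\square$

**PROOF OF THEOREM 2.2.** Apply Proposition 2.8 with $\Delta=\ell^{1/3}(\log\ell)^2$ and $t=\Delta/4\le d$. Let $k_2=\lceil(\ell+\Delta)/4\rceil$. As before, $\|\widehat r_{\widehat k}\|_{\rm val}=O_P(1)$. Together with (2.4), this shows that, with high probability, both $\widehat k$ and the index of smallest loss are at most $k_2$.

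The functions $L_0,\dots,L_{k_2}$ and $r_{k_2,\infty}/\sqrt{b_{k_2}}$ form an $L_2(P)$-orthonormal basis $\{\varphi_i\}$ of the span of $\eta$ and $\mathcal G_{k_2}$. Put $B'=\ell+3\Delta$. Lemma 2.4(c) with $y=\ell+2\Delta$, and (2.6), give

$$
\sum_i\int_{B'}^\infty\varphi_i^2\,dP\le(k_2+1)e^{-c(\log\ell)^3}+\tau/B'\to0 .
$$

The contributions of $(B',\infty)$ to the population and validation Gram matrices are positive semidefinite. By this bound on their expected traces, both tend to zero in operator norm, in probability.

On $[0,B']$, (2.8) and Lemma 2.5 give $\varphi_i^2\le\ell^Ce^{B'}$. The expected squared Frobenius distance between the remaining parts of the two matrices is thus at most $\ell^Ce^{3\Delta}m/n$. This tends to zero because $\beta>1/3$. Consequently,

$$
\|\widehat r_k\|_{\rm val}^2=\{1+o_P(1)\}\|\widehat r_k\|^2\qquad\text{uniformly in }k\le k_2 .
$$

For these $k$ we have $\|\widehat r_k\|^2\ge b_{k_2}\ge c\ell^{-\tau}$, while $(\lambda_k+\ell^3)/n=o(\ell^{-\tau})$. By Lemma 2.6(c), $\Gamma(k)=\{1+o_P(1)\}\|\widehat r_k\|^2$ uniformly in $k\le k_2$, which proves the theorem. $\square$

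## 3. Applications

We examine three natural attempts to repair the method. The model is that of Section 2, and $n/m$ now stays bounded away from zero and infinity. The first attempt is to increase the penalties.

**THEOREM 3.1.** *Assume (2.2) and $n\asymp m$, and let $\lambda_k=e^{\kappa k}$ with $\kappa\ge0$ fixed. Then, in probability, $\|\widehat g-\eta\|\to\infty$ if $\kappa<4$, and $\|\widehat g-\eta\|\to0$ if $\kappa\ge4$.*

The second is $V$-fold cross-validation. Divide $N=Vn$ observations into $V$ equal blocks, and let each block serve once as the validation sample, so that $m=N-n$. Choose the degree $k\le K$ that minimizes the sum of the $V$ criteria. Let $\widehat g_{\rm cv}$ be the least squares polynomial of this degree, fitted to all $N$ observations.

**THEOREM 3.2.** *Assume (2.2) and (2.3), and fix $V\ge2$. For every $\delta>0$, with probability tending to one,*

$$
\|\widehat g_{\rm cv}-\eta\|^2\ge\exp\{(\log N)^{1/4-\delta}\}.
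$$

The third is to average the selected estimates over several splits, as recommended by Wegkamp (2003) and studied by Maillard, Arlot and Lerasle (2021). Here we use only the models of even degree, which lets us exclude cancellation between splits.

**THEOREM 3.3.** *Assume (2.2), (2.3) and $n\asymp m$. Take a fixed number $S$ of splits of sizes $m$ and $n$, chosen independently of the data. For each split, select among the even degrees $k\le K$, and let $\bar g$ be the average of the selected estimates. For every $\delta>0$, with probability tending to one,*

$$
\|\bar g-\eta\|^2\ge\exp(\ell^{1/4-\delta}).
$$

**PROOF OF THEOREM 3.1.** The case $\kappa<4$ is contained in Theorem 2.1. Let $\kappa\ge4$. For each fixed $k$, the law of large numbers gives $\Gamma(k)\to b_k$ in probability. Since $b_k\to0$, Lemma 2.6(c) implies

$$
\|\widehat r_{\widehat k}\|_{\rm val}^2+\lambda_{\widehat k}/n\to0\qquad\text{in probability.}
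$$

In particular, $\widehat k\le k'=\lfloor(\log n)/4\rfloor$ with high probability, and $\|\widehat r_{\widehat k}\|_B=o_P(1)$ by Lemma 2.6(b).

As $4k'+4-B=O(\log\ell)$, Lemma 2.4(b) gives $\|p\|^2\le3\|p\|_B^2$ for all $p\in\mathcal G_{k'}$. Apply this to $p=\widehat r_{\widehat k}-r_{k',\infty}$, and use $b_{k'}\to0$. $\square$

**PROOF OF THEOREM 3.2.** Apply Proposition 2.7, with $\beta=0$, to each fold. The comparison degree $k_1$ is the same for all folds. Summing the $V$ inequalities shows that, with high probability, the selected degree is at least

$$
(\ell+\Delta)/4\ge(\log N+\Delta/2)/4,\qquad\Delta=\ell^{1/2+o(1)}.
$$

The first assertion of Proposition 2.8 involves no validation sample and holds simultaneously for all such degrees. Apply it to the full sample, with $N$, $\Delta/2$ and $\Delta/8$ in place of $m$, $\Delta$ and $t$. $\square$

**PROOF OF THEOREM 3.3.** Let $\Delta$ be as in Proposition 2.7 and let $t=\Delta/4$, so that $H=\ell^{1/4+o(1)}$ in Proposition 2.8. The comparison degrees $0$ and $k_1$ used for Theorem 2.1 are even. Hence, with high probability, all selected degrees lie between $(\ell+\Delta)/4$ and $\ell^2$.

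The interval $I$ lies to the right of $A$, and so, with high probability, to the right of every covariate. By (2.5), every noiseless residual of even degree $k\le\ell^2$, from any split, is then negative on $I$. By (2.19), for every $S$-tuple of even degrees in the above range, the average of the noiseless residuals has squared norm at least $S^{-2}e^{H/5}$.

For a fixed tuple, and given the covariates and the splits, the average of the actual residuals is Gaussian with this average as its mean. Apply (2.20) as in Step 2 of Proposition 2.8, with $\zeta=\ell^{-2S-1}$, and take a union bound over the at most $\ell^{2S}$ tuples. With high probability,

$$
\|\bar g-\eta\|^2\ge S^{-2}\ell^{-4S-2}e^{H/5}=\exp(\ell^{1/4+o(1)}).\qquad\square
$$
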